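# Recovering Missing Data by Asking for Less

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpitser, Mohan and Pearl treat missingness indicators as variables open to intervention, and express the target distribution as the result of forcing every value to be observed. That intervention can rarely be carried out. The opposite one, leaving a question unasked, often can. We show that it is enough. In every missingness graph they consider, the joint distribution can be recovered by withholding items if and only if no variable censors itself. The recovering formula does not depend on the graph, and no unit has more than one item withheld. We then allow hidden causes of missingness and give a polynomial-time algorithm for all marginal and conditional distributions. It is complete when the target distribution is unrestricted and no indicator is confounded with an indicator it affects. For arbitrary hidden variable graphs, we characterize when the target and the response behavior can be recovered together. Finally, we show that withholding one item per unit can succeed where retrieving missing values by follow-up, for nearly half of all items per unit, must fail.

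## 1 INTRODUCTION

When data are missing not at random, the distribution of interest can be recovered only under assumptions on why values go missing. Missingness graphs [12, 11] make these assumptions explicit. Without hidden variables or edges between indicators, the only obstacle is *self-censoring*, where a variable causes its own absence. Once one gap in a record can cause another, the problem becomes much harder. The **MID** algorithm of Shpitser, Mohan and Pearl [17] was designed for this case, and stronger algorithms have followed [2, 7]. None can succeed in general, since recovery already fails with two variables and no self-censoring [13].

The model of [17] contains a way around this barrier. It defines the response to every intervention on the indicators, including those that make a value *missing*. An investigator can perform these by skipping a question or cancelling a test. We call this *withholding* an item.

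Withholding reveals no value that a unit declines to give, yet it is informative. A natural gap has causes and effects, while a planned gap has only the effects. Comparing the two isolates the causes. Write $P_W[E]$ for the probability of a record whose missing items are exactly $E$, as a function of its observed values, when the items in $W$ are withheld. In every graph of [17] without self-censoring, we show that

$$
p(\mathbf O,\mathbf M)=\frac{P_\emptyset[\emptyset]}{\prod_{i=1}^n\left(1-P_\emptyset[i]\,/\,P_i[i]\right)}. \tag{1}
$$

Our main result, Theorem 2, extends this to a necessary and sufficient criterion for every query $p(\mathbf Y\mid\mathbf Z)$, in models that allow self-censoring, edges between indicators, and hidden causes of missingness. The edges between indicators, which cause the difficulty in the observational problem, do not appear in the criterion.

Sections 2 and 3 define the graphs, models and experiments. Section 4 gives an example and reviews earlier work. Section 5 presents the algorithm **WID** and proves it sound, and section 6 illustrates it. Section 7 proves completeness, treats arbitrary hidden variables, determines which experiments are indispensable, and compares withholding with follow-up. Section 8 concludes.

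## 2 PRELIMINARIES

There are $n$ *items*. Item $i$ has a variable $M_i$ and an indicator $R_i$. As in [17], $R_i=0$ means that $M_i$ is observed and $R_i=1$ that it is missing. The variables $\mathbf O$ are always observed, and $\mathbf X=\mathbf O\cup\mathbf M$.

For a set of items $B$, we write $B^c$ for its complement, $\mathbf M_B$ and $\mathbf R_B$ for its variables and indicators, and $\mathbf 1_B$ for the assignment to $\mathbf R$ that equals 1 exactly on $B$. We drop braces from small sets. State spaces are finite. A *sign* is a variable with values $\pm1$.

### 2.1 GRAPH THEORY AND NOTATION

A *missingness graph* is a directed acyclic graph (DAG) on $\mathbf X\cup\mathbf R\cup\mathbf U$ in which no element of $\mathbf X$ is a descendant of an indicator. The variables $\mathbf U$ are hidden. We leave proxies out of the graph. The graphs of [17] are those with $\mathbf U=\emptyset$.

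Let $\mathcal G$ be the latent projection onto $\mathbf X\cup\mathbf R$. It has $V\to V'$ if the DAG has a directed path from $V$ to $V'$ with hidden interior, and $V\leftrightarrow V'$ if some hidden vertex has such paths to both. A *district* is a connected component under bidirected edges. Parents, children and districts refer to $\mathcal G$ unless stated otherwise.

**Definition 1 (blocks and scopes)** *Items $i,j$ are* linked *if a bidirected path joins $R_i$ to $R_j$ with all interior vertices in $\mathbf X$. A nonempty set of items is* connected *if it is connected under this relation. The* blocks *of $B$ are its connected components.*

*Let $\mathbf D_i$ be the district of $R_i$ in the subgraph induced on $\mathbf X\cup\{R_i\}$. The* scope *of $i$ is $\mathrm{sc}(i)=\mathbf X\cap(\mathbf D_i\cup\mathrm{pa}(\mathbf D_i))$, and $\mathrm{sc}(B)=\bigcup_{i\in B}\mathrm{sc}(i)$.*

If no bidirected edge joins $\mathbf X$ to $\mathbf R$, then $i,j$ are linked exactly when $R_i\leftrightarrow R_j$, and $\mathrm{sc}(i)$ is the set of parents of $R_i$ in $\mathbf X$.

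**Definition 2 (self-censoring sets and closure)** *A connected set $K$ is* self-censoring *if $\mathbf M_K\subseteq\mathrm{sc}(K)$. A set $T$ is* closed *if $\mathrm{sc}(T)\subseteq\mathbf O\cup\mathbf M_T$. For $\mathbf A\subseteq\mathbf X$, the* closure *$\mathrm{cl}(\mathbf A)$ is the smallest closed set $T$ with $\mathbf A\subseteq\mathbf O\cup\mathbf M_T$.*

Two conditions on graphs will appear as hypotheses.

- *Influence is unconfounded* if no indicator has a child in its own district. This is the condition of Tian and Pearl [22], applied to the indicators. It holds in every graph of [17].
- The *target is free* if every two elements of $\mathbf X$ are joined by a directed edge, and no bidirected edge joins $\mathbf X$ to $\mathbf R$. The graph then restricts only the missingness mechanism, as in [7].

## 3 MISSINGNESS MODELS AND WITHHOLDING EXPERIMENTS

An element of the *missingness model* assigns to each vertex a conditional distribution given its parents in the DAG. For $\mathbf r\in\{0,1\}^n$, let $\mathbf R(\mathbf r)$ denote the values the indicators take when their children are shown $\mathbf r$ [16, 17]:

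$$
p(\mathbf X=\mathbf x,\ \mathbf R(\mathbf r)=\boldsymbol\rho)=\sum_{\mathbf u}\prod_V p(v\mid \text{parents of } V \text{ in the DAG}). \tag{2}
$$

Here indicators take the values $\boldsymbol\rho$ to the left of a conditioning bar and $\mathbf r$ to the right. We assume that (2) is strictly positive.

The experiment that *withholds* $W$ is $\mathrm{do}(\mathbf R_W=\mathbf 1)$. The case $W=\emptyset$ is the observational study. By the g-formula, the manifest distribution of this experiment consists of the functions

$$
P_W[E]=\sum_{\mathbf m_E}p\big(\mathbf X=\mathbf x,\ \mathbf R_{E^c}(\mathbf 1_E)=\mathbf 0,\ \mathbf R_{E\setminus W}(\mathbf 1_E)=\mathbf 1\big),\qquad E\supseteq W. \tag{3}
$$

In particular, we do not learn whether a withheld item would have been answered.

**Lemma 1** *Fix $B$ and $\mathbf r$. Given $\mathbf X=\mathbf x$, the vectors $\mathbf R_C(\mathbf r)$ for the blocks $C$ of $B$ are independent. The conditional distribution of $\mathbf R_C(\mathbf r)$ depends on $\mathbf x$ only through $\mathrm{sc}(C)$, and on $\mathbf r$ only through the parents of $\mathbf R_C$.*

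*Proof:* Each $\rho_j$ occurs in one factor of (2), so summing over $\rho_j$ for $j\notin B$ deletes that factor. By the district factorization [23], what remains has one factor for each district of the subgraph on $\mathbf X\cup\mathbf R_B$. Each factor is a function of its district and that district's parents. The districts containing indicators correspond to the blocks of $B$, and the district of block $C$ is $\bigcup_{i\in C}\mathbf D_i$. Dividing by the sum over $\boldsymbol\rho_B$ gives the claim. □

## 4 RECOVERABILITY

A quantity is *recoverable* from a family of experiments if, for every choice of state spaces, any two elements of the model that agree on the manifest distributions also agree on the quantity. It is *recoverable by withholding* if this holds for the family of all withholding experiments. In a query $p(\mathbf Y\mid\mathbf Z)$, the sets $\mathbf Y\neq\emptyset$ and $\mathbf Z$ are disjoint subsets of $\mathbf X$.

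### 4.1 AN EXAMPLE OF RECOVERABILITY

The *criss-cross* has edges $M_1\to M_2$, $M_2\to R_1$, $M_1\to R_2$ and $R_1\to R_2$. Its joint distribution is not recoverable from observational data [13]. We record an explicit pair of elements for later use.

Let $M_1=a$ and $M_2=b$ be signs. For $s=\pm1$, put

$$
\begin{aligned}
p_s(a,b)&=\tfrac14\left(1+\tfrac13 sb\right)\left(1+\tfrac34ab\right), &
p_s(R_1=0\mid b)&=\tfrac12\left(1-\tfrac13sb\right),\\
p_s(R_2=0\mid a,R_1=0)&=\tfrac12, &
p_s(R_2=0\mid a,R_1=1)&=\tfrac12\left(1-\tfrac45sa\right).
\end{aligned} \tag{4}
$$

Then $p_s(a,b,R_1=0)=\frac19(1+\frac34ab)$ and $p_s(b,R_1=1,R_2=0)=\frac4{45}$. These determine the observational manifest, and neither depends on $s$. The targets differ, since $p_s(b)=\frac12(1+\frac13sb)$.

Now withhold item 1. In any element of the criss-cross model,

$$
P_1[1]=\sum_a p(a,b)\,p(R_2=0\mid a,R_1=1),\qquad P_\emptyset[1]=p(R_1=1\mid b)\,P_1[1].
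$$

The unknown effect of the gap on $R_2$ cancels from the ratio, leaving $p(R_1=1\mid b)$. Since $p(R_2=0\mid a,R_1=0)$ is observed, reweighting the complete cases recovers $p(a,b)$.

### 4.2 KNOWN RESULTS FOR MISSINGNESS GRAPHS

For observational data, characterizations for graphs without edges between indicators appear in [12, 11], and sound procedures for more general graphs in [17, 21, 2, 7]. Nabi, Bhattacharya and Shpitser [14] characterize recoverability of the full distribution $p(\mathbf X,\mathbf R)$ by the absence of collider paths between a variable and its indicator. Karvanen [9] gives further obstructions to recovering $p(\mathbf X)$, and lists its characterization as unresolved.

Complete algorithms exist for identifying causal effects from surrogate experiments [1, 10], but they do not cover missing values. Do-search [24] accepts both experiments and missing data, without a completeness guarantee for this setting.

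Planned missingness is an established way to reduce cost and respondent burden [15, 6]. Randomized incentives have served as instruments for nonresponse [20, 3], and follow-up of nonrespondents is classical [8, 5]. We know of no earlier characterization of what planned gaps identify about unplanned ones.

Our proofs borrow three ideas. The ratio in section 4.1 is a form of the identity by which observational and experimental data together give the effect of a binary treatment on the treated [19]. Eliminating one variable at a time follows [12, 21]. Parity constructions on bidirected trees are a standard source of counterexamples [18, 4].

## 5 A GENERAL RECOVERABILITY ALGORITHM

**WID** withholds all items outside the closure of the query. It then removes the selection due to the other indicators one at a time, using two experiments for each.

---

**Algorithm 1** $\mathbf{WID}(\mathcal G,\mathbf Y,\mathbf Z)$

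1. Set $T\leftarrow\mathrm{cl}(\mathbf Y\cup\mathbf Z)$, $B\leftarrow T$ and $f\leftarrow P_{T^c}[T^c]$.
2. While some block $C$ of $B$ contains an item $i$ with $M_i\notin\mathrm{sc}(C)$:
   - let $W$ consist of $T^c$ and all items outside $C$ that are linked to an item of $C$;
   - set $E\leftarrow W\cup\{i\}$;
   - set $f\leftarrow f\big/\big(1-P_W[E]/P_E[E]\big)$ and $B\leftarrow B\setminus\{i\}$.
3. If $\mathrm{sc}(B)\subseteq\mathbf Z$, return $f(\mathbf Y,\mathbf Z)/f(\mathbf Z)$, where omitted arguments are summed out. Otherwise fail.

---

The algorithm constructs its formula in polynomial time and uses at most $2n+1$ experiments.

**Lemma 2** *Whatever choices are made in step 2, **WID** succeeds if and only if*

$$
\text{every self-censoring set } K\subseteq\mathrm{cl}(\mathbf Y\cup\mathbf Z)\text{ satisfies }\mathrm{sc}(K)\subseteq\mathbf Z. \tag{$*$}
$$

*Proof:* When the loop ends, every block of $B$ is self-censoring. Conversely, no item of a self-censoring set $K\subseteq T$ is ever removed. The first such item $i$ would lie in a block $C\supseteq K$, giving $M_i\in\mathrm{sc}(K)\subseteq\mathrm{sc}(C)$. So the final $B$ is the union of the self-censoring subsets of $T$. □

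### 5.1 SOUNDNESS

For a closed set $T$ and $B\subseteq T$, let

$$
q_B(\mathbf x)=p\big(\mathbf R_B(\mathbf 1_{T^c})=\mathbf 0\mid\mathbf x\big),\qquad q_\emptyset=1 .
$$

By Lemma 1, $q_B$ is a function of $\mathrm{sc}(B)$ and is the product of $q_C$ over the blocks $C$ of $B$.

**Lemma 3** *Suppose influence is unconfounded. Let $T$ be closed, $C\subseteq T$ connected and $i\in C$, and define $W,E$ as in step 2. If $\mathbf M_E\cap\mathrm{sc}(C)=\emptyset$, then*

$$
\frac{q_C}{q_{C\setminus i}}=1-\frac{P_W[E]}{P_E[E]} .
$$

*Proof:* Let $N=(W\cup C)^c$. No item of $N$ is linked to an item of $C$. Hence $\mathbf R_C(\mathbf 1_E)$ and $\mathbf R_N(\mathbf 1_E)$ are independent given $\mathbf X$.

The assignments $\mathbf 1_E$ and $\mathbf 1_{T^c}$ differ only on indicators in the district containing $\mathbf R_C$. None of these is a parent of $\mathbf R_C$, because influence is unconfounded. So $\mathbf R_C(\mathbf 1_E)$ and $\mathbf R_C(\mathbf 1_{T^c})$ have the same distribution given $\mathbf x$. By hypothesis, this distribution does not depend on $\mathbf m_E$.

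Put $g=\sum_{\mathbf m_E}p(\mathbf x)\,p(\mathbf R_N(\mathbf 1_E)=\mathbf 0\mid\mathbf x)>0$. Then (3) gives

$$
P_W[E]=(q_{C\setminus i}-q_C)\,g,\qquad P_E[E]=q_{C\setminus i}\,g .
$$

Dividing proves the claim. □

**Theorem 1** *If influence is unconfounded, **WID** is sound. Condition $(*)$ also suffices for recovery by withholding if every two items are linked, whatever the directed edges between indicators.*

*Proof:* For the first claim, we show that $f=p(\mathbf o,\mathbf m_T)\,q_B$ throughout. This holds initially because $T$ is closed.

To apply Lemma 3 in step 2, we check that $M_j\notin\mathrm{sc}(C)$ for each $j\in E$. For $j=i$ this is the loop condition, and for $j\notin T$ it holds because $T$ is closed. Any other $j\in E$ is linked to the block $C$ but lies outside it, so it was removed earlier. At that time its block $C'$ contained $C$, and so $M_j\notin\mathrm{sc}(C')\supseteq\mathrm{sc}(C)$.

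Step 2 therefore divides $f$ by $q_C/q_{C\setminus i}=q_B/q_{B\setminus i}$, which preserves the invariant. In step 3, $q_B$ is a function of $\mathbf Z$ and cancels.

For the second claim, run the same sequence of removals. A nonempty $B$ is now a single block, so each removed item has $M_i\notin\mathrm{sc}(B)$, and $B$ stays closed. By Lemma 1, $P_{B^c}[B^c]$ is $p(\mathbf o,\mathbf m_B)$ times a positive function of $\mathrm{sc}(B)$. Normalizing it over $m_i$ gives $p(m_i\mid\mathbf o,\mathbf m_{B\setminus i})$.

Multiply these conditionals by $P_{B^c}[B^c]$ for the final $B$. The result is $p(\mathbf o,\mathbf m_T)$ times a positive function of $\mathrm{sc}(B)\subseteq\mathbf Z$, which determines $p(\mathbf Y\mid\mathbf Z)$. □

The second claim covers a hidden trait, such as reluctance, that affects every indicator.

### 5.2 RECOVERY WITHOUT KNOWING THE GRAPH

**Corollary 1** *If no two items are linked and $M_i\notin\mathrm{sc}(i)$ for all $i$, then (1) holds.*

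*Proof:* Run **WID** on $p(\mathbf X)$. Every block is a single item, and $W=\emptyset$ at every step. □

Formula (1) suggests a simple estimator. Assign each unit at random to the observational arm with probability $w_0$, and to the arm withholding $i$ with probability $w_i$. Among units missing only item $i$, the odds that the gap is natural, given the rest of the record, equal $(w_0/w_i)(1-q_i)$. Thus $n$ binary regressions supply the weights for the complete cases.

A planned gap must have the same downstream effect as a natural one. This is part of the model of [17], but it may be doubtful in an application. A weaker intervention avoids the issue. A *nudge* for item $i$, such as a reminder specific to that item, replaces $p(R_i\mid\mathrm{pa}(R_i))$ by another unknown distribution with the same parents and changes nothing else.

**Proposition 1** *Suppose there are no hidden variables and no self-censoring. Let $\tilde P^i$ be the manifest distribution under a nudge for item $i$, and put $\alpha_i=\tilde P^i[\emptyset]/P_\emptyset[\emptyset]$ and $\beta_i=\tilde P^i[i]/P_\emptyset[i]$. If $\alpha_i\ne1$ everywhere for every $i$, then*

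$$
p(\mathbf X)=P_\emptyset[\emptyset]\prod_{i=1}^n\frac{\alpha_i-\beta_i}{1-\beta_i}.
$$

*Proof:* Take $T$ to be all items, so that $P_\emptyset[\emptyset]=p(\mathbf X)\prod_iq_i$. Let the nudge change $q_i$ to $\tilde q_i$. Neither depends on $m_i$, so $\alpha_i=\tilde q_i/q_i$ and $\beta_i=(1-\tilde q_i)/(1-q_i)$. These lie on opposite sides of 1 and satisfy $\alpha_iq_i+\beta_i(1-q_i)=1$. Hence $q_i=(1-\beta_i)/(\alpha_i-\beta_i)$. □

## 6 A COMPLEX RECOVERABLE EXAMPLE

Consider four items with a free target, one bidirected edge $R_1\leftrightarrow R_2$, and the following parents.

| Indicator | Parents |
|---|---|
| $R_1$ | $M_2,\ M_3$ |
| $R_2$ | $M_3$ |
| $R_3$ | $M_1,\ M_2,\ M_4,\ R_1,\ R_2$ |
| $R_4$ | $M_4,\ R_3$ |

The query $p(M_1,M_2,M_3\mid M_4)$ is not recoverable from observational data. To see this, place (4) on items 2 and 3 and make everything else independent.

The blocks are $\{1,2\}$, $\{3\}$ and $\{4\}$. Item 2 cannot be removed first, because $M_2$ is in the scope of its block. Item 1 can be removed, and then so can items 2 and 3. **WID** computes

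$$
f=\frac{P_\emptyset[\emptyset]}{\left(1-\dfrac{P_\emptyset[1]}{P_1[1]}\right)\left(1-\dfrac{P_1[1,2]}{P_{1,2}[1,2]}\right)\left(1-\dfrac{P_\emptyset[3]}{P_3[3]}\right)} .
$$

The remaining set $\{4\}$ has scope $\{M_4\}$, so normalizing $f$ over $M_1,M_2,M_3$ gives the query.

For $p(M_1)$ the algorithm fails, since the closure of $M_1$ contains item 4. We show next that such failures are unavoidable.

## 7 NONRECOVERABILITY

In the constructions below, vertices that are not mentioned are independent fair coins.

**Lemma 4** *Let $\mathbf C$ be a set of vertices connected by bidirected edges. For $V\in\mathbf C$, let $g_V\in[-1,1]$ be a function of the parents of $V$, and possibly of independent hidden bits attached to bidirected edges at $V$. Then each $V\in\mathbf C$ can compute a sign $\sigma_V$ so that, for fixed arguments of the $g_V$, these signs have distribution*

$$
2^{-|\mathbf C|}\Big(1+\prod_{V\in\mathbf C}g_V\sigma_V\Big).
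$$

*Proof:* Let every hidden vertex pass on the values of its parents in the DAG, together with fresh random bits. Each vertex of $\mathcal G$ can then read its parents in $\mathcal G$, and the ends of each bidirected edge can share fresh bits.

Put independent fair signs on the edges of a bidirected spanning tree of $\mathbf C$. Let $\sigma_V$ be the product of the signs on the tree edges at $V$ and a private sign with mean $g_V$. The product of all the $\sigma_V$ has mean $\prod_V g_V$. The product over a nonempty proper subset contains some edge sign exactly once, so it has mean zero. These moments determine the distribution. □

### 7.1 COMPLETENESS

A self-censoring set may lie far from the variables in the query. The next construction carries its ambiguity along the closure to the query, while keeping it invisible in every pattern.

**Lemma 5** *If the target is free and $(*)$ fails, then $p(\mathbf Y\mid\mathbf Z)$ is not recoverable by withholding.*

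*Proof:* Let $\mathbf A=\mathbf Y\cup\mathbf Z$, $I=\{i:M_i\in\mathbf A\}$ and $T=\mathrm{cl}(\mathbf A)$. Choose a self-censoring set $K\subseteq T$ and a variable $V\in\mathrm{sc}(K)\setminus\mathbf Z$. The closure is built from $I$ by adding one item at a time. So each $j\in T\setminus I$ has an earlier item $\phi(j)$ with $M_j\in\mathrm{sc}(\phi(j))$, and iterating $\phi$ leads into $I$.

*The targets.* Let each $X\in\mathbf X$ be a pair of signs $(X',X'')$, and let $\mu$ be the uniform distribution. Put

$$
\xi=\prod_{X\in\mathbf M_K\cup\{V\}}X',\qquad
\Delta=\prod_{X\in\mathbf A}X''\prod_{j\in T\setminus I}(1-2M_j''),\qquad \epsilon=\tfrac12\,3^{-n}.
$$

For $s=\pm1$, define

$$
p_s(\mathbf x)=\mu(\mathbf x)\,(1+\epsilon\xi\Delta)\left(1+\tfrac12s\xi\right). \tag{5}
$$

Averaging over any one sign in $\xi$ replaces the two brackets by $1+\frac12s\epsilon\Delta$. Since $\mathbf A\ne\emptyset$, the mean of $\Delta$ is zero. Also $|\epsilon\Delta|\le\frac12$, so $p_s$ is a positive distribution.

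*The mechanisms.* Assign each variable in $\mathbf M_K\cup\{V\}$ to one of its children in $\mathbf R_K$. Lemma 4 then gives signs $(\sigma_i)_{i\in K}$ with distribution $2^{-|K|}(1-\frac12s\xi\prod_i\sigma_i)$ given $\mathbf x$. For $i\notin K$, let $\sigma_i$ be an independent fair sign. Set $R_i=0$ exactly when $\sigma_i=1$ and a private coin succeeds, where the success probability is

$$
\pi_i=\prod_{j:\ \phi(j)=i}\frac{2+M_j''}{4}.
$$

This uses only parents of $R_i$, and every pattern has positive probability. For every $B$,

$$
p_s(\mathbf R_B=\mathbf 0\mid\mathbf x)=2^{-|B|}\prod_{i\in B}\pi_i\times
\begin{cases}1-\frac12s\xi,&K\subseteq B,\\ 1,&K\not\subseteq B.\end{cases}
$$

*The manifests agree.* No vertex reads an indicator. By inclusion–exclusion, each function (3) is therefore a signed sum of margins of the functions

$$
F_B=\sum_{\mathbf m_{B^c}}p_s(\mathbf x)\,p_s(\mathbf R_B=\mathbf 0\mid\mathbf x).
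$$

It suffices to show that no $F_B$ depends on $s$. If $K\subseteq B$, this follows from $(1+\frac12s\xi)(1-\frac12s\xi)=\frac34$.

If $K\not\subseteq B$, a sign in $\xi$ is summed out. The part of $F_B$ that depends on $s$ is then a constant multiple of $\sum_{\mathbf m_{B^c}}\Delta\prod_{i\in B}\pi_i$. This sum vanishes in each of the two possible cases.

- Some $j\in I$ lies outside $B$. The summand is then odd in $M_j''$.
- $I\subseteq B$. Following $\phi$ from an item of $K\setminus B$, we find $j\notin B$ with $\phi(j)\in B$. The summand depends on $M_j''$ only through $(1-2M_j'')(2+M_j'')=-3M_j''$, so it is again odd.

*The queries differ.* If $\mathbf M_K\cup\{V\}\not\subseteq\mathbf A$, the margin of (5) on $\mathbf A$ is proportional to $1+\frac12s\epsilon\prod_{X\in\mathbf A}X''$. Its margin on $\mathbf Z$ is uniform, so $p_s(\mathbf Y\mid\mathbf Z)$ depends on $s$.

Otherwise $V\in\mathbf Y$, and the two margins on $\mathbf A$ have ratio $(2+\xi)/(2-\xi)$. This varies with $V'$, so it is not a function of $\mathbf Z$. Again the conditionals differ. □

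Lemmas 2 and 5 and Theorem 1 give our main result.

**Theorem 2** *Let the target be free. Suppose that influence is unconfounded, or that every two items are linked. Then $p(\mathbf Y\mid\mathbf Z)$ is recoverable by withholding if and only if every self-censoring set in $\mathrm{cl}(\mathbf Y\cup\mathbf Z)$ has its scope contained in $\mathbf Z$. In particular, $p(\mathbf O,\mathbf M)$ is recoverable by withholding if and only if there is no self-censoring set.*

Some hypothesis on influence is needed. Take a free target and the edges

$$
M_2\to R_1\leftarrow M_3,\qquad M_1\to R_3\leftarrow R_1,\qquad R_1\to R_2,\qquad R_1\leftrightarrow R_2 .
$$

There is no self-censoring set. Let the variables be signs, with $a=M_1$ and $b=M_2M_3$ distributed as in (4), and uniform given $a,b$. With $U$ a hidden fair bit, define the indicators as follows.

- If $U=0$, then $R_1$ is fair. If $U=1$, then $R_1=0$ with probability $\frac12(1-\frac23sb)$.
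- If $R_1=0$, then $R_2$ and $R_3$ are fair.
- If $R_1=1$, then $R_2=U$, and $R_3=0$ with probability $\frac12(1-\frac49sa)$.

In any withholding experiment, a record showing $a$ depends on $s$ only through $(1+\frac13sb)(1-\frac13sb)=\frac89$. A record showing $b$ but not $a$ has $U=0$, and summing over $a$ gives the same product. In every other record, flipping $M_1$ and a second missing variable exchanges the two values of $s$. So all manifests agree, while the targets differ.

### 7.2 ARBITRARY HIDDEN VARIABLES

When **MID** succeeds, it recovers the target and each response probability under the assignment $\mathbf 0$. In other words, it recovers $p(\mathbf X,\mathbf R(\mathbf 0))$. For this distribution we obtain a characterization with no hypothesis on the graph.

**Theorem 3** *In any missingness graph, $p(\mathbf X,\mathbf R(\mathbf 0))$ is recoverable by withholding if and only if, for every $i$, the district of $R_i$ contains no child of $R_i$, no child of $M_i$, and not $M_i$ itself.*

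*Proof:* Suppose the condition holds. Influence is then unconfounded, and $\mathbf M_D\cap\mathrm{sc}(D)=\emptyset$ for every block $D$ of the set of all items. So Lemma 3 applies, with $T$ the set of all items, to every connected $C$ and every $i\in C$. Induction on size gives every $q_B$. Inclusion–exclusion gives $p(\mathbf R(\mathbf 0)\mid\mathbf X)$, and $p(\mathbf X)=P_\emptyset[\emptyset]/q_T$.

Suppose the condition fails at $i$. Let all variables be binary, and write $\sigma_V$ for the value of $V$ coded as a sign.

If $M_i\to R_i$, give $(M_i,R_i)$ the distribution $\frac14(1+\frac12sR_i\sigma_{M_i})$. The term in $s$ vanishes when $R_i=0$, and it sums to zero when $M_i$ is missing. So the manifests agree, while $p(M_i)$ depends on $s$.

Otherwise, take a shortest bidirected path $R_i\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow V_m$ to a vertex that the condition forbids. Define

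$$
\gamma=\begin{cases}1-r_i,&\text{if } V_m\text{ is a child of }R_i,\\ 1,&\text{if } V_m=M_i,\\ \sigma_{M_i},&\text{otherwise.}\end{cases}
$$

In the last case, $M_i$ is a parent of $V_m$ and lies off the path. Let $R_i$ equal a hidden fair bit shared with $V_1$. Apply Lemma 4 to $\{V_1,\dots,V_m\}$, with $V_1$ contributing $s/2$ times this bit and $V_m$ contributing $\gamma$. Then (2) is the uniform distribution multiplied by

$$
1+\tfrac12\,s\,\rho_i\,\gamma\prod_{l=1}^m\sigma_{V_l}. \tag{6}
$$

At $\mathbf r=\mathbf 0$ this depends on $s$. A record with $M_i$ observed has $\rho_i=0$, so the term in $s$ vanishes. A record with $M_i$ missing has $r_i=1$ and is summed over $M_i$. In the first case $\gamma=0$ there, and in the other two the term is odd in $\sigma_{M_i}$. Hence all manifests agree. □

**Corollary 2** *Suppose no district contains two indicators. Then $p(\mathbf O,\mathbf M)$ is recoverable by withholding if and only if $M_i\notin\mathrm{sc}(i)$ for all $i$. In the graphs of [17], this means that there is no edge $M_i\to R_i$.*

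*Proof:* Sufficiency is Corollary 1. For necessity, use the constructions above. The case $M_i\to R_i$ already changes the target. In the other case all $V_l$ lie in $\mathbf X$, and averaging (6) over $\rho_i$ shows that $p(\mathbf X)$ depends on $s$. □

### 7.3 WHICH EXPERIMENTS ARE NEEDED

Call a graph *nearly saturated* if it has no hidden variables, its target is free, and $M_j\to R_i$ exactly when $j\neq i$.

**Theorem 4** *In a nearly saturated graph, a family of withholding experiments recovers $p(\mathbf O,\mathbf M)$ if and only if it includes $W=\emptyset$, and includes $W=\{i\}$ for every $i$ such that $R_i$ has a child.*

*Proof:* If $R_i$ has no child, then $P_i$ is obtained from $P_\emptyset$ by discarding item $i$. So (1) gives sufficiency.

If $W=\emptyset$ is omitted, no record is complete. Let the $M_j$ be signs and the indicators fair coins. The targets proportional to $1\pm\frac12\prod_jM_j$ then have the same manifests.

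Suppose $R_i\to R_j$ and $W=\{i\}$ is omitted. Use (4) with $a=M_i$ and $b=\prod_{l\ne i}M_l$, with the variables uniform given $a,b$, and with $R_i,R_j$ in the roles of $R_1,R_2$. The sign $b$ is hidden whenever $R_j=1$, so the observational manifests agree.

Withholding items other than $i$ merely discards observations. Withholding $i$ together with another item $l$ hides both $a$ and $b$, and flipping $M_i$ and $M_l$ exchanges the two values of $s$. So all manifests in the family agree. □

For $n\ge2$, the $n+1$ experiments in (1) thus form the unique minimal family that works for all graphs of [17] without self-censoring.

### 7.4 COMPARISON WITH FOLLOW-UP

A *follow-up of size $k$* makes no intervention. After a record is closed, it retrieves up to $k$ of its missing values, which may be chosen adaptively. What it can reveal is exactly the margins $p(\mathbf o,\mathbf m_J,\mathbf r)$ in which $J$ contains at most $k$ items missing under $\mathbf r$.

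Call a set of items a *clique* if their indicators are pairwise adjacent, and let $\omega$ be the largest size of a clique.

**Theorem 5** *(a) Suppose there are no hidden variables, the target is free, and every $M_j$ is a parent of every $R_i$. Then follow-up of size $k$ recovers $p(\mathbf O,\mathbf M)$ if and only if $k\ge\omega$. If withholding is also allowed, size 1 suffices.*

*(b) In a nearly saturated graph, follow-up of size $k<\lfloor\omega/2\rfloor$ does not recover $p(\mathbf O,\mathbf M)$, although withholding does so with no follow-up.*

*Proof:* (a) Let $k\ge\omega$ and fix $\mathbf x$. We know $u(Q)=p(\mathbf x,\mathbf R=\mathbf 1_Q)$ for every clique $Q$, including $\emptyset$. Let $N_j$ be the set of items whose indicators are parents of $R_j$. For a clique $Q\subseteq N_j$, let $\lambda_j(Q)$ be the probability of $R_j=0$ given $\mathbf x$ when the missing items in $N_j$ are exactly $Q$. Then $Q\cup j$ is a clique, and

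$$
\frac{u(Q\cup j)}{u(Q)}=\frac{1-\lambda_j(Q)}{\lambda_j(Q)}\prod_{l:\ j\in N_l}\frac{\lambda_l\big((Q\cup j)\cap N_l\big)}{\lambda_l(Q\cap N_l)} .
$$

Every argument in the product is a clique. Induction in reverse topological order therefore determines each $\lambda_j(Q)$. Finally, $p(\mathbf x)=u(\emptyset)/\prod_j\lambda_j(\emptyset)$.

If $k<\omega$, take a clique $Q$ of size $k+1$, with signs as its variables. Give $(\mathbf M_Q,\mathbf R_Q)$ the distribution proportional to $1+\frac12s\prod_{i\in Q}R_iM_i$. It lies in the model because these vertices are pairwise adjacent. The term in $s$ is nonzero only when all of $\mathbf M_Q$ is missing, and then at least one of these variables is summed out. So the margins agree, while the targets differ.

With withholding, retrieve $M_i$ from the records counted by $P_\emptyset[i]$ and $P_i[i]$. Their ratio, now with no sum over $m_i$, is $1-q_i(\mathbf x)$ even under self-censoring. So (1) applies to the completed records.

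(b) Split a clique of size $2k+2$ into its first half $L$ and second half $L'$, in topological order. Let $a=\prod_{i\in L}M_i$ and $b=\prod_{i\in L'}M_i$ follow (4), with the variables uniform given $a,b$. Let the events $\mathbf R_L=\mathbf 1$ and $\mathbf R_{L'}=\mathbf 1$ play the roles of $R_1=1$ and $R_2=1$. When either event fails, the indicators of that half are uniform over their other patterns.

The distribution of $\mathbf R_L$ depends only on $\mathbf M_{L'}$, and that of $\mathbf R_{L'}$ only on $\mathbf M_L$ and $\mathbf R_L$. So both elements lie in the model. When a half is entirely missing, $k$ retrieved values are independent of its product. Every available margin is therefore determined by the observational manifest of (4), which does not depend on $s$. □

When each indicator may depend on all earlier ones, $\omega=n$. Withholding one item per unit then succeeds where retrieving $\lfloor n/2\rfloor-1$ missing values per unit fails.

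## 8 DISCUSSION AND CONCLUSIONS

The causal reading of missingness in [17] led to identification algorithms for data already collected. We have shown that it also prescribes how to collect data. In all graphs of [17], and in a large class with confounded indicators, withholding removes every obstacle created by edges between indicators. Only self-censoring, by one item or by a confounded set, remains. By Theorem 5, interventions on indicators can supply information that even extensive access to the missing values does not.

These results require control over data collection, and they do not settle the purely observational problem. Outside the hypotheses of Theorem 2, we characterize $p(\mathbf X,\mathbf R(\mathbf 0))$ but not every individual query. The example in section 7.1 shows that confounded influence creates further obstructions. Our formulas also rely on records that are complete on the closure of the query, and these may be rare. Efficient estimation, and the best allocation of units to experiments, are natural next problems.

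## References

[1] E. Bareinboim and J. Pearl. Causal inference by surrogate experiments: z-identifiability. In *Uncertainty in Artificial Intelligence*, 2012.

[2] R. Bhattacharya, R. Nabi, I. Shpitser, and J. M. Robins. Identification in missing data models represented by directed acyclic graphs. In *Uncertainty in Artificial Intelligence*, 2019.

[3] J. M. Chen, D. Malinsky, and R. Bhattacharya. Causal inference with outcome-dependent missingness and self-censoring. In *Uncertainty in Artificial Intelligence*, 2023.

[4] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[5] C. E. Frangakis and D. B. Rubin. Addressing an idiosyncrasy in estimating survival curves using double sampling in the presence of self-selected right censoring. *Biometrics*, 57, 2001.

[6] J. W. Graham, B. J. Taylor, A. E. Olchowski, and P. E. Cumsille. Planned missing data designs in psychological research. *Psychological Methods*, 11, 2006.

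[7] A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

[8] M. H. Hansen and W. N. Hurwitz. The problem of non-response in sample surveys. *Journal of the American Statistical Association*, 41, 1946.

[9] J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

[10] S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *Uncertainty in Artificial Intelligence*, 2019.

[11] K. Mohan and J. Pearl. Graphical models for recovering probabilistic and causal queries from missing data. In *Advances in Neural Information Processing Systems 27*, 2014.

[12] K. Mohan, J. Pearl, and J. Tian. Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*, 2013.

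[13] R. Nabi and R. Bhattacharya. On testability and goodness of fit tests in missing data models. In *Uncertainty in Artificial Intelligence*, 2023.

[14] R. Nabi, R. Bhattacharya, and I. Shpitser. Full law identification in graphical models of missing data: Completeness results. In *International Conference on Machine Learning*, 2020.

[15] T. E. Raghunathan and J. E. Grizzle. A split questionnaire survey design. *Journal of the American Statistical Association*, 90, 1995.

[16] T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

[17] I. Shpitser, K. Mohan, and J. Pearl. Missing data as a causal and probabilistic problem. In *Uncertainty in Artificial Intelligence*, pages 802–811, 2015.

[18] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *National Conference on Artificial Intelligence*, 2006.

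[19] I. Shpitser and J. Pearl. Effects of treatment on the treated: Identification and generalization. In *Uncertainty in Artificial Intelligence*, 2009.

[20] E. J. Tchetgen Tchetgen and K. E. Wirth. A general instrumental variable framework for regression analysis with outcome missing not at random. *Biometrics*, 73, 2017.

[21] J. Tian. Recoverability of joint distribution from missing data. arXiv:1611.04709, 2016.

[22] J. Tian and J. Pearl. A general identification condition for causal effects. In *National Conference on Artificial Intelligence*, 2002.

[23] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Uncertainty in Artificial Intelligence*, 2002.

[24] S. Tikka, A. Hyttinen, and J. Karvanen. Causal effect identification from multiple incomplete data sources: A general search-based approach. *Journal of Statistical Software*, 99, 2021.
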